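# Brjuno Numbers and the Limits of Rational Learning in Imperfect Monitoring Games

Claude

*Autonomous unpublished manuscript*

JEL: C11, C72, D83

Keywords: rational learning, recurring games, Conjectural equilibrium, exchangeability, Brjuno condition, Müntz condition.

**Abstract**

Gilli (2002) locates the limit points of a rational learner's choices in the support of a Conjectural equilibrium, for every prior with full support. This paper asks whether anything more can be said about the sequence of choices.

Take the set of best replies to a confirmed conjecture. Suppose that their signals reveal an event of probability $\alpha$ in one opponent's play, and would identify some unused strategies of that opponent which can break payoff ties in any direction. If $\alpha$ is a Brjuno number, as almost every number is, then every sequence of these replies is attainable. This means that, given the discount factor, some full support prior makes the sequence uniquely optimal at all ages with probability as close to one as desired. If $\alpha=p/q$ in lowest terms, a sequence is attainable when the ages at which it breaks period $q$ have summable reciprocals.

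Both conditions are sharp when monitoring is perfect, the opponents mix between two profiles, and there are two best replies whose payoffs differ against those profiles. For rational $\alpha$ every other sequence is then impossible, and for irrational non-Brjuno $\alpha$ almost every sequence is.

*"A foolish consistency is the hobgoblin of little minds"*
Ralph Waldo Emerson, "Self-Reliance".

## 1 Introduction

### 1.1 Background

Must a rational learner settle down? If she keeps changing her strategy, can she do so in any pattern whatever? Does a correct statistical model restrict the order of her choices?

Gilli [9] studies agents who are randomly matched to play an imperfect monitoring game. The society is in a steady state, the agents know this, and they update a full support prior with the correct multinomial likelihood. His Theorem 2 places the limit points of their choices in the support of a Heterogeneous Conjectural Equilibrium. It says nothing about how an agent moves among those points.

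One might expect that more is true. Gilli presents perpetual alternation between two strategies as a symptom of a misspecified model. Moreover a rational learner in his sense uses only the counts of her signals, and she ends up almost certain of their distribution. It seems unlikely that such an agent could change her mind on a prescribed timetable forever.

This paper shows that she can, and finds the exact boundary in a basic class of games. The boundary depends on the continued fraction of the opponents' mixing probability.

### 1.2 Outline

Let $q_0,q_1,\dots$ be the denominators of the convergents of an irrational $\alpha\in(0,1)$. Then $\alpha$ is a **Brjuno number** if

$$\sum_k \frac{\log q_{k+1}}{q_k}<\infty. \tag{1}$$

Almost every number satisfies (1), and so does every algebraic irrational.

The constructions need the richness condition of definition 3. Its main requirement is that an opponent has identifiable unused strategies which can tilt the comparison among the agent's best replies in any direction. Under this condition, if the agent observes an event whose probability is a Brjuno number, every sequence of best replies is attainable (theorem 1). There Gilli's conclusion cannot be strengthened by any restriction on the order or the frequency of the choices. If the probability is $p/q$, every sequence that has period $q$ apart from a sparse set of ages is attainable (theorem 2).

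Theorem 3 gives the converses for perfect monitoring, two best replies and two opposing profiles. For rational probabilities it yields the exact restriction that can be added to Gilli's theorem. For irrational probabilities it shows that (1) separates the case where all sequences are attainable from the case where almost none is.

The reason is as follows. After $t$ observations, $x$ of them in the given event, the expected advantage of one strategy over another is proportional to a Laplace transform evaluated at $(t,x)$. The data stay near the line $x=\alpha t$. Along any line such a transform can change sign only rarely, and each change uses up part of a finite budget. The convergent with denominator $q_k$ gives lattice lines that track the data for about $\log q_{k+1}$ doublings of age. Arbitrary behavior costs about $1/q_k$ per doubling, so the series (1) is the total cost.

### 1.3 Related literature

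The matching model is due to Fudenberg and Levine [7]. The strongest convergence result I know for it is that of Fudenberg and He [6]. For extensive form games and priors comparable to products of Dirichlet distributions, they obtain Nash equilibrium at any relative growth rates of patience and lifetime. They also show that a full support prior can stop a patient agent from experimenting. These results concern which strategies survive, and leave open the order in which they are played.

Jordan [11] and Nyarko [15] show that Bayesian updating has little content when the statistical model may be chosen freely. De Oliveira and Lamba [3] characterize the action sequences that can be rationalized when the information structure is free. Here the state space, the likelihood and the true law of the data are all fixed, and only the prior varies. Nyarko [14] and Esponda, Pouzo and Yamamoto [5] obtain cycles from misspecification, which is absent here.

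Several tools are classical. Bounding the zeros of a Laplace transform is the standard approach to Müntz's theorem; see Kroó [12] for the multivariate problem. The multiplier in lemma 4 is Ingham's [10], used in the manner of Luxemburg and Korevaar [13]. Condition (1) comes from the theory of small divisors (Brjuno [1], Yoccoz [16]). I know of no earlier appearance of it in Bayesian learning.

Section 2 gives an example and section 3 the model. Sections 4 and 5 state the constructions and their converses. Section 6 applies them to steady states and to naive learning, and section 7 concludes. The longer proofs are in the appendices.

## 2 An Example

Two players each show Heads or Tails. Player 2 pays player 1 the amount $1-\alpha$ if both show Heads, and $\alpha$ if both show Tails. Each may also burn one unit of money, which is marked by a star. All choices are observed.

| | $\mathsf H$ | $\mathsf T$ | $\mathsf H^*$ | $\mathsf T^*$ |
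|---|---|---|---|---|
| $\mathsf H$ | $1-\alpha,\ \alpha-1$ | $0,\ 0$ | $1-\alpha,\ \alpha-2$ | $0,\ -1$ |
| $\mathsf T$ | $0,\ 0$ | $\alpha,\ -\alpha$ | $0,\ -1$ | $\alpha,\ -\alpha-1$ |
| $\mathsf H^*$ | $-\alpha,\ \alpha-1$ | $-1,\ 0$ | $-\alpha,\ \alpha-2$ | $-1,\ -1$ |
| $\mathsf T^*$ | $-1,\ 0$ | $\alpha-1,\ -\alpha$ | $-1,\ -1$ | $\alpha-1,\ -\alpha-1$ |

Figure 1

In the unique equilibrium nobody burns, and each player shows Heads with probability $\alpha$. Consider an agent who faces this play. Gilli's theorem says that she eventually uses only $\mathsf H$ and $\mathsf T$. With a Dirichlet prior she switches only when $x-\alpha t$ crosses a constant, hence $O(\sqrt t)$ times in expectation by age $t$.

For general full support priors the results below give the following picture.

- If $\alpha=(\sqrt5-1)/2$, every sequence is attainable. The agent can alternate, or show Heads exactly at the prime ages, with a strict preference at every age.
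- If $\alpha=1/2$, alternation is attainable, but no prior lets her repeat $\mathsf{HHT}$ from some age on.
- If $\alpha=1/3$, the repetition of $\mathsf{HHT}$ is attainable, but no prior lets her alternate from some age on.

## 3 The Model

### 3.1 The Stage Game

The stage game is a finite imperfect monitoring game $(N,S_i,u_i,\eta_i)$ as in [9]. After the profile $s$, player $i$ observes the signal $\eta_i(s)$, which reveals at least her own strategy and payoff. Monitoring is **perfect** if the signal reveals $s$.

Fix a player $i$, write $u$ for $u_i$, and normalize $u$ to take values in $[0,1]$. Let $\Lambda_{-i}=\prod_{k\ne i}\Delta(S_k)$. For $a\in S_i$ and $\theta\in\Lambda_{-i}$, let $\rho(\cdot|a,\theta)$ be the distribution of her signal.

### 3.2 The Recurring Game

Each role is filled by a continuum of agents, who live for $T$ periods and are matched at random.

**Assumption 1 Rational learning:** *an agent in role $i$ faces independent draws from a fixed $\lambda\in\Lambda_{-i}$. She has a prior $\mu$ on $\Lambda_{-i}$ with full support, updates it with the likelihood $\rho$, and maximizes her expected payoff with discount factor $\delta\in[0,1)$.*

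Her **age** $t=0,1,\dots$ is the number of matches she has completed. Given optimal policies, a **steady state** is a mixed profile in which each $\lambda_i$ is the average, over the $T$ ages, of the distribution of an agent's choice against $\lambda_{-i}$. Gilli lets $T\to\infty$ first and $t\to\infty$ afterwards, so his theorem concerns an agent with $T=\infty$ who faces a fixed $\lambda$.

**Definition 1** *A prior is **non-doctrinaire** if it has a density that is continuous and strictly positive on the interior of $\Lambda_{-i}$.*

This is a common strengthening of full support; see [2].

### 3.3 Sequences of Choices

Let $\sigma=(\sigma_0,\sigma_1,\dots)$ be a sequence in $S_i$. Probabilities refer to the true $\lambda$.

**Definition 2** *The sequence $\sigma$ is*

1. ***attainable** if for every $\varepsilon>0$ and $\delta<1$ there is a non-doctrinaire prior such that, for every $T\le\infty$, with probability at least $1-\varepsilon$ the agent's unique optimal choice at every age $t<T$ is $\sigma_t$;*
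2. ***excluded** if for every full support prior, every $\delta<1$ and every optimal policy with $T=\infty$, with probability one her choice differs from $\sigma_t$ at infinitely many ages.*

The two properties lie at opposite extremes. In particular, exclusion holds however ties are broken.

**Definition 3** *Let $R\subseteq S_i$ have at least two elements. The pair $(\lambda,R)$ is **rich with parameter** $\alpha\in(0,1)$ if there are a conjecture $\lambda^c\in\Lambda_{-i}$, an opponent $j$, and a partition $S_j=A\cup B\cup U$ with $\lambda_j(A)=\alpha$ and $\lambda_j(U)=0$, such that:*

1. *$R$ is the set of best replies to $\lambda^c$, and $\rho(\cdot|a,\lambda^c)=\rho(\cdot|a,\lambda)$ for all $a\in R$;*
2. *whenever $i$ plays a strategy in $R$, her signal reveals which of the **cells** $A$, $B$ and $\{s\}$, $s\in U$, contains the strategy of $j$;*
3. *zero is interior to the convex hull of $\{\pi(s):s\in U\}$, where $\pi(s)$ is the vector $(u(a,s,\lambda^c_{-ij}))_{a\in R}$, taken modulo constant vectors.*

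**Remarks:**

1. Condition 1 is player $i$'s part of a Conjectural equilibrium. Under perfect monitoring $\lambda^c=\lambda$ and condition 2 is automatic.
2. For $R=\{a,b\}$, condition 3 asks for one strategy in $U$ that favors $a$ and one that favors $b$. In the example, take $A=\{\mathsf H\}$ and $U=\{\mathsf H^*,\mathsf T^*\}$.
3. The conjecture may be wrong. In the example, split each of player 2's unstarred strategies into an open and a closed version. Give player 1 a fifth strategy that pays 2 against the open versions and $-2$ otherwise, and let only this strategy distinguish the versions. If the open versions are played, with probability $\alpha$ on Heads, the conjecture that the closed ones are played makes $\{\mathsf H,\mathsf T\}$ rich.

| Expression | Meaning |
|---|---|
| $\lambda,\ \lambda^c,\ \theta$ | true, conjectured and generic play of the opponents |
| $R$ | best replies to $\lambda^c$ |
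| $A,\ \alpha$ | an observed event and its probability |
| $U$ | unused strategies of opponent $j$ |
| $t,\ x$ | age, and number of past occurrences of $A$ |

## 4 Attainable Sequences of Choices

**Theorem 1** *If $(\lambda,R)$ is rich and its parameter is a Brjuno number, then every sequence in $R$ is attainable.*

**Theorem 2** *If $(\lambda,R)$ is rich with parameter $p/q$ in lowest terms, then every sequence $\sigma$ in $R$ such that*

$$\sum_{t:\ \sigma_{t+q}\ne\sigma_t}\frac1{t+1}<\infty \tag{2}$$

*is attainable.*

PROOF: see appendix A for both theorems. ♡

Both theorems follow from a statement about single histories. Let $h$ be a history of length $t$ in which the agent used only strategies in $R$, and saw only signals that have positive probability under $\lambda$. Let $L_h(\theta)$ be its likelihood under $\theta$ divided by its likelihood under $\lambda$. Call $h$ **$C$-regular** if

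$$|x-\alpha t|\le Ct^{2/3}\qquad\text{and}\qquad L_h(\theta)\le(1-\theta_j(U))^t\,e^{Ct^{2/3}}\quad\forall\theta\in\Lambda_{-i}. \tag{3}$$

**Proposition 1** *Under the hypotheses of theorem 1 or of theorem 2, for every $C$ and $\delta<1$ there is a non-doctrinaire prior such that, for every $T$, the unique optimal choice after any $C$-regular history of length $t<T$ is $\sigma_t$. This remains true if an atom of any weight less than one is placed at $\lambda^c$. Under the hypotheses of theorem 1, $\sigma_t$ may be replaced by any rule $\sigma(t,x)$ with values in $R$.*

PROOF: see appendix A. ♡

**Remarks:**

1. The prior is fixed before any data are drawn, and the agent takes the value of experimentation fully into account.
2. Under perfect monitoring the atom lies at the truth, so the agent's forecasts merge with it. Thus merging, the other notion of learning in [9], does not restrict these sequences either.
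3. Unused strategies cannot simply be dispensed with. Suppose that monitoring is perfect and $\lambda$ is completely mixed. If $a$ is strictly better than $b$ today, the martingale property makes it strictly better after at least one of tomorrow's observations. That observation has probability at least $\min_s\lambda(s)$, so only constant sequences can be attainable.

## 5 Excluded Sequences of Choices

**Definition 4** *The agent's problem is **binary with parameter** $\alpha\in(0,1)$ if monitoring is perfect, $\lambda$ gives probabilities $\alpha$ and $1-\alpha$ to two pure profiles $s'$ and $s''$, and $\lambda$ has exactly two best replies $a$ and $b$, with $u(a,s')\neq u(b,s')$.*

**Theorem 3** *Let the problem be binary with parameter $\alpha$.*

1. *If $\alpha=p/q$ in lowest terms, every sequence in $\{a,b\}$ that violates (2) is excluded.*
2. *If $\alpha$ is irrational and not a Brjuno number, almost every sequence in $\{a,b\}$, with respect to fair coin tossing, is excluded.*

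PROOF: see appendix B. ♡

**Remark:** the example is both rich and binary. In every such problem, theorems 1–3 give the following classification.

| Parameter | Sequences of best replies |
|---|---|
| Brjuno | all are attainable |
| irrational, not Brjuno | almost all are excluded |
| $p/q$ | attainable if (2) holds, excluded otherwise |

In particular, all sequences are attainable if and only if (1) holds.

## 6 Steady States and Naive Learning

So far $\lambda$ has been given. This section closes the model for the game of section 2, with $\alpha$ a Brjuno number. Let $\sigma^1,\sigma^2$ be sequences in $\{\mathsf H,\mathsf T\}$. Call a sequence **balanced** if its first $t$ terms contain $\alpha t+O(t^{2/3})$ Heads.

Agents in this game are myopic, since their information does not depend on their choices, and so they never burn. The first inequality in (3) implies the second with a larger constant, by (9) below. Hence for every $C$, proposition 1 gives non-doctrinaire priors under which

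$$\text{an agent in role } i \text{ plays } \sigma^i_t \text{ whenever } |x-\alpha t|\le Ct^{2/3}. \tag{4}$$

**Corollary 1** *For every $\varepsilon>0$ there are non-doctrinaire priors with the following properties.*

1. *Steady state play converges to the equilibrium as $T\to\infty$. For each $t$, in every steady state with $T$ large enough, a fraction at least $1-\varepsilon$ of each cohort in role $i$ follows $\sigma^i$ up to age $t$.*
2. *If both sequences are balanced, then for every $T$ there is a steady state in which a fraction at least $1-\varepsilon$ of each cohort in role $i$ follows $\sigma^i$ throughout life.*

PROOF: choose $C_1$ with $\sum_{t\ge1}2\exp(-2C_1^2t^{1/3})<\min(\varepsilon,1)$. Suppose that the opponents show Heads with probability $y$. By Hoeffding's inequality, the expected number of ages with $|x-yt|>C_1t^{2/3}$ is less than $\min(\varepsilon,1)$.

For part 1 take any $C\ge C_1$ in (4). Under a full support prior, the distance between the posterior mean and the empirical distribution vanishes as $t\to\infty$, uniformly over samples (Diaconis and Freedman [4]). So a strategy that is not a best reply to a limit of steady states has a vanishing share, and every such limit is the Nash equilibrium. The rest follows because the probability of a finite history is continuous in $y$.

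For part 2 let $C_2t^{2/3}$ bound the imbalance of both sequences, and take $C=C_1+C_2+1$. Let $I=\{y\in[0,1]:|y-\alpha|\le(C_2+1)T^{-1/3}\}$. If $y\in I$ and $t\le T$, then $|yt-\alpha t|\le(C_2+1)t^{2/3}$. So in expectation an agent departs from her sequence at fewer than $\min(\varepsilon,1)$ ages, and her expected lifetime frequency of Heads lies in $I$. Brouwer's theorem on $I\times I$ gives the steady state. ♡

**Remark:** apply part 1 with both sequences constant at $\mathsf H$. In Gilli's order of limits almost all agents then show Heads forever, although the population frequency is $\alpha$. Averaging individual limit strategies, as suggested in the first remark after his Theorem 2, therefore need not produce an equilibrium.

**Corollary 2** *Let two fixed players repeat the game, each treating the other's choices as i.i.d. with unknown law. Every pair of balanced sequences is the unique path of play for some non-doctrinaire priors.*

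PROOF: take $C$ large in (4) and use induction on $t$. ♡

**Remark:** draw one sequence i.i.d. with probability $\alpha$ of Heads, and assign it to both players. It is balanced almost surely. Player 1 then wins every round and earns on average twice the value of the game. Yet, unlike the naive learners of [9, section 2], each player sees from her opponent a sequence that is typical for her model. Only a comparison with her own choices would expose the error.

## 7 Concluding Remarks

Gilli's theorem is stated for all full support priors. At that level of generality, in rich problems with a Brjuno parameter, the sequence of choices among the confirmed best replies is arbitrary. In rich binary problems with a rational parameter the theorem can be improved, and (2) is exactly what can be added about deterministic sequences.

The results have three limits. First, the priors depend on the target sequence and are very irregular near the boundary of the simplex, so they are not offered as descriptions of actual beliefs. They show that regular behavior must come from assumptions on the prior beyond a correct likelihood and a positive density. Second, the converses are proved only for binary problems. Third, for irrational non-Brjuno parameters I do not identify which exceptional sequences remain attainable.

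## A The Construction of the Priors

Fix $C\ge1$ and let

$$W=\{(t,x)\in\mathbf Z^2:\ 0\le x\le t,\ |x-\alpha t|\le Ct^{2/3}\}.$$

Call a positive sequence $g$ **slow** if $\liminf_t t^{-1}\log g(t)\ge0$. Write $\|\cdot\|$ for total variation.

For $\xi\in(0,1)$, let $\mathcal M_\xi$ be the set of finite signed measures $\gamma$ on the triangle $\{(r,v):0<r\le\xi,\ |v|\le\xi r\}$ such that $\int r^{-1}d|\gamma|<\infty$. Put

$$\hat\gamma(t,x)=\int e^{-rt+vx}\,d\gamma(r,v).$$

A pattern $\omega:W\to\{-1,1\}$ is **representable** if for every $\xi\in(0,1)$ there are $\gamma\in\mathcal M_\xi$ and a slow $g$ with $\omega(t,x)\hat\gamma(t,x)\ge g(t)$ on $W$. Lemmas 1–4 represent the patterns we need. The proof of proposition 1 then turns the signed measures into a prior.

**Lemma 1** *Let $M\geq1$ and $0\le m_0\le M$ be integers, and let $h\in(0,1]$. There is a finitely supported signed measure $\nu$ on $[0,h]$ with $\|\nu\|\le(8e/h)^M$ and $\int e^{-wm}d\nu(w)=\mathbf 1\{m=m_0\}$ for $m=0,\dots,M$.*

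PROOF: the nodes $z_l=1-lh/(2M)$, $l=0,\dots,M$, lie in $[e^{-h},1]$. Let $c_l$ be the coefficient of $z^{m_0}$ in the Lagrange polynomial of $z_l$. Interpolating $z^m$ gives $\sum_lc_lz_l^m=\mathbf 1\{m=m_0\}$. Moreover $|c_l|\le 2^M(2M/h)^M/(l!(M-l)!)$, so $\sum_l|c_l|\le(8M/h)^M/M!\le(8e/h)^M$. Put mass $c_l$ at $-\log z_l$. ♡

From now on $\alpha$ is a Brjuno number or equals $p/q$. In the first case call every $f:W\to[-1,1]$ **admissible**. In the second case call $f$ admissible if it depends only on $t$ modulo $q$.

**Lemma 2** *There is a nonincreasing summable sequence $\epsilon_n\ge2^{-n/7}$ with the following property. For every $n\ge0$ and every admissible $f$ there is a finitely supported signed measure $\nu_n$ on $[-\epsilon_n,\epsilon_n]^2$ such that $\|\nu_n\|\le\exp(\epsilon_n2^n)$ and*

$$\int e^{wt+vx}\,d\nu_n(w,v)=f(t,x)\qquad\text{for }(t,x)\in W,\ t\le2^{n+2}.$$

PROOF: put $\tau=2^n$. In the Brjuno case let $p/q$ be the last convergent with $q^6\le\tau$. The next denominator exceeds $\tau^{1/6}$, so $|q\alpha-p|<\tau^{-1/6}$. In both cases, therefore, the integer $y=qx-pt$ satisfies $|y|\le Y$ at the points concerned, for an integer $Y=O(\tau^{5/6})$. Also $y$ determines $t$ modulo $q$.

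Apply lemma 1 to $m=y+Y$, with $M=2Y$ and $h=1/\tau$. This writes the indicator of any value of $y$ as an exponential sum in $(t,x)$, with frequencies at most $q/\tau$ in absolute value and total variation at most $(8e\tau)^{2Y}$. In the rational case $f$ is a function of $y$. Summing over the values of $y$ proves the lemma with $\epsilon_n=K2^{-n/7}$, for a large constant $K$.

In the Brjuno case fix a point $(t_0,x_0)$, and let $k\in[0,q)$ be the residue of $t_0$. At the points with the same value of $y$, the number $m=(t-k)/q$ is an integer between $0$ and $M=\lceil4\tau/q\rceil$. Lemma 1 with $h=1$ singles out $t_0$ among them, with frequencies at most $1/q$ and total variation at most $e(8e)^M$. The product of the two sums is the indicator of $(t_0,x_0)$.

Sum over at most $(4\tau+1)^2$ points. The logarithm of the total variation is $O(\tau/q+\tau^{6/7})$, so we may take $\epsilon_n=K(1/q+2^{-n/7})$. This sequence is nonincreasing. The denominator $q_k$ is used for at most $1+6\log_2q_{k+1}$ values of $n$, so the sequence is summable by (1). ♡

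The next lemma joins these finite interpolations. Each piece decays a little more slowly than the previous one, and overtakes it before it ceases to be accurate.

**Lemma 3** *For every $\xi\in(0,1)$ there is a slow sequence $E$ such that, for every admissible $f$, some $\gamma\in\mathcal M_\xi$ satisfies*

$$|\hat\gamma(t,x)-f(t,x)E(t)|\le\xi e^{-\sqrt t}E(t)\qquad\text{on }W.$$

*In particular, if $\alpha$ is a Brjuno number, every pattern is representable.*

PROOF: put $K=10/\xi$ and $r_n=K\sum_{m\ge n}\epsilon_m$. For a large $J$ define

$$\varphi_J(t)=-r_Jt,\qquad \varphi_{n+1}(t)=\varphi_n(t)+K\epsilon_n(t-2^{n+1}),\qquad E(t)=\sum_{n\ge J}e^{\varphi_n(t)}.$$

The function $\varphi_n$ has slope $-r_n$, and $\varphi_n(0)\le-K\epsilon_n2^n$ for $n>J$. So the series converges, and $E$ is slow because $r_n\to0$.

Let $\gamma$ be the sum over $n\ge J$ of $e^{\varphi_n(0)}$ times the image of $\nu_n$ under $(w,v)\mapsto(r_n-w,v)$. On the $n$-th piece $(K-1)\epsilon_n\le r\le r_J+\epsilon_J$ and $|v|\le\epsilon_n\le\xi r$. For $n>J$ that piece contributes at most $\epsilon_n^{-1}\exp(-(K-1)\epsilon_n2^n)$ to $\int r^{-1}d|\gamma|$. Hence $\gamma\in\mathcal M_\xi$ if $J$ is large.

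If $t\le2^{n+2}$, the $n$-th piece contributes exactly $f(t,x)e^{\varphi_n(t)}$ to $\hat\gamma(t,x)$. If $t>2^{n+2}$, it differs from this value by at most $2\exp(\varphi_n(t)+3\epsilon_nt)$. In that case $\varphi_{n+1}(t)\ge\varphi_n(t)+5\epsilon_nt$ and $\epsilon_n\ge t^{-1/7}$, so the error is at most $2\exp(-2t^{6/7})E(t)$.

There are at most $\log_2t$ such indices $n$, and there are none unless $t>2^{J+2}$. A large $J$, independent of $f$, therefore gives the bound. For the last claim take $f=\omega$ and $g=(1-\xi)E$. ♡

**Lemma 4** *Let $\alpha=p/q$, let $\omega$ depend only on $t$, and let $D=\{t:\omega(t+q)\ne\omega(t)\}$. If $\sum_{t\in D}1/(t+1)<\infty$, then $\omega$ is representable.*

PROOF: fix $\xi$. List the numbers $t+\frac12$, $t\in D$, as $z_1<z_2<\cdots$, and put $P(\zeta)=\prod_n(1-\zeta/z_n)$.

*Step 1: $|P(t)|$ is slow.* The number $M$ of zeros in $(0,2t]$ is $o(t)$. The $l$-th nearest to $t$ is at distance at least $l/4$. So their factors have product at least $M!/(8t)^M=e^{-o(t)}$ in absolute value. The other factors have product at least $\exp(-2t\sum_{z_n>2t}1/z_n)=e^{-o(t)}$.

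*Step 2: one function for each residue.* For $k=0,\dots,q-1$, choose $c_{k,n}\in\{0,1\}$ so that $n+c_{k,n}$ has the parity of $\#\{l\le n:z_l-\frac12\equiv k \bmod q\}$. Thus $c_{k,0}=0$. The exponent $m_{k,n}=1+c_{k,n}-c_{k,n-1}$ lies in $\{0,1,2\}$, and it is odd exactly when $z_n-\frac12\equiv k$. Hence

$$P_k(\zeta)=\omega(k)\prod_n(1-\zeta/z_n)^{m_{k,n}}$$

has sign $\omega(t)$ at every $t\equiv k$.

By summation by parts, $\big|\log|P_k(t)/P(t)|\big|$ is at most the variation of $z\mapsto\log|1-t/z|$ along the positive half-integers. This function is monotone on each side of $t$ and vanishes at infinity. Its variation is at most $3\log(2t+1)$, so

$$(2t+1)^{-3}\le|P_k(t)/P(t)|\le(2t+1)^3. \tag{5}$$

*Step 3: a common multiplier.* For $y\ge0$ let $\psi(y)=2\log(1+y)+\sum_n\log(1+y^2/z_n^2)$, and define $y_n$ by $\psi(y_n)=n$. Since $\int_0^\infty y^{-2}\log(1+y^2/z^2)\,dy=\pi/z$, we have

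$$\sum_{n\ge1}1/y_n\le\int_{y_1}^\infty y^{-2}\psi(y)\,dy<\infty.$$

Choose $n_0$ with $\sum_{n\ge n_0}2e/y_n\le\xi/2$. Let $H$ be the Laplace transform of a sum of independent variables that are uniform on $[0,2e/y_n]$, $n\ge n_0$. The sum lies in every neighborhood of $0$ with positive probability, so $H(t)$ is slow.

At the point $\mathrm iy$, each factor of $H$ has modulus at most 1, and at most $1/e$ if $y_n\le|y|$. Thus $|H(\mathrm iy)|\le e^{n_0-\psi(|y|)}$, and $|H(\mathrm iy)P_k(\mathrm iy)|\le e^{n_0}(1+|y|)^{-2}$.

The product $P_k$ has exponential type zero. So $e^{\xi\zeta/4}H(\zeta)P_k(\zeta)$ is entire, of exponential type at most $\xi/4$, and square integrable on the imaginary axis. By the Paley–Wiener theorem, $HP_k$ is the Laplace transform of a square integrable function $\kappa_k$ on $[0,\xi/2]$. This function is real, because $HP_k$ is real on the real axis.

*Step 4: assembly.* Choose $\xi'\le\xi/2$ such that $q\xi'e^{-\sqrt t}(2t+1)^6\le\frac12$ for all $t$. Apply lemma 3 with $\xi'$ to the indicator of each residue $k$, obtaining $\gamma_k$ and a common $E$. Convolve $\gamma_k$ with $\kappa_k$ in the variable $r$, and sum over $k$. The result $\gamma$ belongs to $\mathcal M_\xi$, and $\hat\gamma=H\sum_kP_k\hat\gamma_k$. By (5),

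$$\omega(t)\hat\gamma(t,x)\ge\tfrac12H(t)E(t)|P(t)|(2t+1)^{-3},$$

and the right side is slow. ♡

**PROOF of proposition 1:** for $a\in R$, let $\omega_a$ equal $1$ where $\sigma$ prescribes $a$, and $-1$ elsewhere. Each $\omega_a$ is representable, by lemma 3 or lemma 4. Fix a small $\xi$, representing measures $\gamma_a\in\mathcal M_\xi$, and a common slow lower bound $g$.

*Step 1: a family of parameters.* Conditions 1 and 2 of definition 3 give $\lambda^c_j(A)=\alpha$ and $\lambda^c_j(U)=0$. Let $(r,v)$ lie in the triangle, and let $z\in\mathbf R^R$ satisfy $|z|_\infty\le\xi r$. Define $\theta=\theta(r,v,z)$ as follows. The opponents other than $j$ play as in $\lambda^c$, while

$$\theta_j=e^{-r+v}\lambda^c_j\ \text{ on }A,\qquad\theta_j=e^{-r}\lambda_j^c\ \text{ on }B.$$

For small $\xi$ the remaining mass $\ell$ lies in $[r/2,2r]$. Spread it over $U$ according to a distribution $\nu$.

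Since $\sum_s\lambda_j^c(s)\pi(s)=0$, the payoff vector on $R$, modulo constants, is

$$e^{-r}(e^v-1)\sum_{s\in A}\lambda^c_j(s)\pi(s)+\ell\sum_{s\in U}\nu(s)\pi(s).$$

The first term is $O(\xi r)$. By condition 3, for small $\xi$ we can choose $\nu$, continuously in $(r,v,z)$, so that the vector equals $z$. Then for $a,b\in R$ and every $C$-regular history $h$,

$$u(a,\theta)-u(b,\theta)=z_a-z_b,\qquad L_h(\theta)=e^{-rt+vx}. \tag{6}$$

All these parameters are within $O(\xi)$ of $\lambda^c$. So at each of them, every strategy in $R$ beats every strategy outside $R$ by some $c_0>0$ that does not depend on the small $\xi$. We require $\xi^2\le c_0/2$.

*Step 2: current payoffs.* Let $\chi_a=d\gamma_a/d|\gamma_a|\in\{-1,1\}$, and let $e_a$ be the unit vector of $a$. Let $\mu^0$ be the sum over $a\in R$ of the images of $|\gamma_a|/(\xi r)$ under

$$(r,v)\mapsto\theta\big(r,v,\ \xi r\chi_a(r,v)e_a\big).$$

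This is a finite positive measure. Let $h$ be $C$-regular, and let $a$ be the strategy prescribed after $h$. Then for all $b\ne a$,

$$\int[u(a,\theta)-u(b,\theta)]\,L_h(\theta)\,d\mu^0(\theta)\ge2g(t). \tag{7}$$

Indeed, for $b\in R$ the integral equals $\hat\gamma_a-\hat\gamma_b$ by (6). For $b\notin R$ it is at least $c_0\xi^{-2}|\hat\gamma_a|$. Adding an atom at $\lambda^c$ preserves (7).

*Step 3: the value of information.* Let $V(\phi,\theta)$ be the expected discounted payoff under $\theta$ of a continuation policy $\phi$ after $h$. For a finite measure $\mu$ put

$$Q_h(b;\mu)=\sup_{\phi\text{ starting with }b}\int V(\phi,\theta)L_h(\theta)\,d\mu(\theta).$$

An agent whose prior is proportional to $\mu$ chooses a maximizer of $Q_h(\cdot\,;\mu)$.

Given the cell of $j$'s strategy, the opponents' profile has the same law under $\lambda^c$ and under all the parameters of step 1. An agent who plays $a\in R$ learns the cell. Hence she can simulate the signal of any $b$, and then imitate any continuation after $b$. Together with (7), this gives

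$$Q_h(a;\mu^0)-Q_h(b;\mu^0)\ge2g(t), \tag{8}$$

with or without the atom.

*Step 4: a positive density.* For $n\geq1$, let $\mu_n^0$ be the restriction of $\mu^0$ to $\{2^{-n}<\theta_j(U)\le2^{1-n}\}$. Consider the family of functions $V(\phi,\cdot)L_h(\cdot)/g(t)$, over all $C$-regular $h$, all $\phi$ and all horizons.

On the compact set $\{\theta_j(U)\ge2^{-n-1}\}$ this family is uniformly bounded and equicontinuous, for three reasons:

- by (3) and the slowness of $g$, the ratio $L_h/g(t)$ tends to zero uniformly on this set as $t\to\infty$;
- there are finitely many histories of each length;
- the functions $V(\phi,\cdot)$ are bounded by $(1-\delta)^{-1}$ and, by coupling, are Lipschitz in total variation with constant $(1-\delta)^{-2}$.

Smooth $\mu_n^0$ with a continuous probability kernel of small radius, and add a small continuous bump. This gives a measure $\mu_n$ of mass at most $\|\mu_n^0\|+2^{-n}$, which changes the integral of each function in the family by at most $2^{-n-1}$. Its density can be taken continuous, positive on $\{2^{-n}\le\theta_j(U)\le2^{1-n}\}$, and zero outside $\{2^{-n-1}\le\theta_j(U)\le2^{2-n}\}$.

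The sum $\mu=\sum_n\mu_n$ is finite. Its density is continuous and positive on $\{\theta_j(U)>0\}$, which contains the interior of $\Lambda_{-i}$. Replacing $\mu^0$ by $\mu$ changes each $Q_h(b;\cdot)$ by at most $g(t)/2$, with or without the atom. By (8), $a$ remains the unique maximizer. Normalize $\mu$. ♡

**PROOF of theorems 1 and 2:** by proposition 1, it suffices to find $C$ such that an agent who follows $\sigma$ has only $C$-regular histories, with probability at least $1-\varepsilon$.

Generate the signals of each $a\in R$ from a separate i.i.d. list with law $\rho_a=\rho(\cdot|a,\lambda)$. By Hoeffding's inequality there is $C_1$ such that the following holds with probability at least $1-\varepsilon$: for all $a$ and $n$, the empirical law $\hat\rho$ of the first $n$ entries is within $C_1n^{-1/3}$ of $\rho_a$ in every coordinate. Summing over $a$ and over the signals that reveal $A$ gives the first inequality in (3).

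For any $\theta$, the support of $\rho_a$ has probability at most $1-\theta_j(U)$ under $\rho(\cdot|a,\theta)$. The multinomial likelihood is maximized at $\hat\rho$. So the likelihood ratio of these $n$ entries is at most $(1-\theta_j(U))^n$ times

$$\exp\Big(n\sum_m\hat\rho(m)\log\frac{\hat\rho(m)}{\rho_a(m)}\Big)\le\exp\Big(n\sum_m\frac{(\hat\rho(m)-\rho_a(m))^2}{\rho_a(m)}\Big)=e^{O(n^{1/3})}, \tag{9}$$

where $m$ ranges over the support of $\rho_a$. Multiplying over $a\in R$ gives the second inequality. ♡

## B The Exclusion of Sequences

First come two facts about bounded holomorphic functions. For such a function $f$ and real $y>0$, write $D_f(y)=-y^{-1}\log|f(y)|$. The first fact says that real zeros lower this rate of decay.

**Lemma 5** *Let $f$ be holomorphic with $|f|\le1$ on $\operatorname{Re}\zeta>0$. Let $0<P<B$ with $f(P)\ne0$, and let $z_1,\dots,z_m\in(P,B]$ be distinct zeros of $f$. For every $\Lambda>0$ there is $Q\in[2B,2Be^\Lambda]$ with*

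$$D_f(Q)\le(1+2/\Lambda)D_f(P)-\sum_l1/z_l.$$

PROOF: let $b_l(\zeta)=(\zeta-z_l)/(\zeta+z_l)$ and $f_1=f/\prod_lb_l$, so that $|f_1|\le1$. We have $D_{b_l}(P)\ge2/z_l$. For $Q\ge2B$ we have $D_{b_l}(Q)\le(\log3)/Q\le1/z_l$. It therefore suffices to find $Q$ with $D_{f_1}(Q)\le(1+2/\Lambda)D_{f_1}(P)$.

By the canonical factorization [8, chapter II],

$$-\log|f_1(y)|=h(y)+\sum_zG(y,z),\qquad G(y,z)=\log\Big|\frac{y+\bar z}{y-z}\Big|.$$

Here $z$ runs over the zeros of $f_1$, with multiplicity, and $h$ is nonnegative and harmonic. By the Poisson representation, $h(y)/y$ is nonincreasing.

For $z=\varrho e^{\mathrm i\vartheta}$ we have $G(y,z)=\operatorname{artanh}(k(y)\cos\vartheta)$, where $k(y)=2y\varrho/(y^2+\varrho^2)$. The function $\operatorname{artanh}$ is convex on $[0,1)$ and at least the identity there, and $k(y)/y$ is decreasing. So for $y\ge P$,

$$\frac{G(y,z)}y\le\frac{k(P)\cos\vartheta}{P}\cdot\frac{\operatorname{artanh}k(y)}{k(y)}\le\frac{G(P,z)}P\,\Omega\big(\log(y/\varrho)\big),$$

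where $\Omega(w)=\cosh w\,\log\coth(|w|/2)\ge1$.

On $w>0$, an antiderivative of $\Omega-1$ is $\sinh w\,\log\coth(w/2)$, which rises from 0 to 1. Hence $\int_{\mathbf R}(\Omega-1)=2$. The average of $D_{f_1}(y)$ with respect to $\log y$ over $[2B,2Be^\Lambda]$ is therefore at most $(1+2/\Lambda)D_{f_1}(P)$. ♡

**Lemma 6** *Let $f$ be holomorphic near the disc $|\zeta|\le4$ and real on the real axis. Suppose that $|f|\le1$ on the disc and $|f(0)|=e^{-H}$. Then $|f|\ge e^{-H-1}$ on a closed subinterval of $[-1,1]$ of length at least $1/(2(H+3)^2)$.*

PROOF: the Taylor polynomial $F$ of degree $n=\lceil H\rceil+2$ is within $4^{-n}/3\le e^{-H}/48$ of $f$ on $[-1,1]$. Let $M\ge e^{-H}$ be the maximum of $|F|$ there. Markov's inequality gives $|F'|\le n^2M$ on $[-1,1]$. So $|F|\ge M/2$ on an interval of length $1/(2n^2)$, and there $|f|\ge\frac{23}{48}e^{-H}\geq e^{-H-1}$. ♡

Now consider a binary problem and a sequence $\sigma$ in $\{a,b\}$ that is not excluded. Let $\mu$ be a full support prior under which, with positive probability, an optimal policy eventually follows $\sigma$. Define

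$$\Phi(t,x)=\int[u(a,\theta)-u(b,\theta)]\,\theta(s')^x\,\theta(s'')^{t-x}\,d\mu(\theta).$$

This function is holomorphic, with $|\Phi|\le1$, on $\{\operatorname{Re}x>0,\ \operatorname{Re}(t-x)>0\}$. Moreover

$$\Phi(t,t-1)\ne0\qquad\text{for all large }t. \tag{10}$$

To see this, choose $c>0$ such that the payoff difference has constant sign, and is bounded away from zero, on $\{\theta(s')\ge1-2c\}$. By full support this set contributes at least a constant times $(1-c)^t$ in absolute value. Its complement contributes at most $(1-2c)^{t-1}$.

Let $X_t$ be the number of occurrences of $s'$ by age $t$. Call an integer point $(t,x)$ with $0<x<t$ **bad** if $\sigma_t=a$ and $\Phi(t,x)<0$, or if $\sigma_t=b$ and $\Phi(t,x)>0$.

Under perfect monitoring optimal choices are myopic, so the agent does not play $\sigma_t$ at a bad point. Hence with positive probability the walk $(t,X_t)$ visits only finitely many bad points. By the Hewitt–Savage zero-one law this has probability one. Therefore

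$$\mathbf P(\text{the walk visits a bad point at some age}\ge\tau)\to0\qquad\text{as }\tau\to\infty. \tag{11}$$

A **lattice line of step $q$** is a line $x=(p/q)t+c$, with $p/q$ in lowest terms and $qc\in\mathbf Z$. The ages of its integer points form one residue class modulo $q$.

**Lemma 7** *There is $\tau_0$ with the following property. Suppose that a lattice line of step $q$ satisfies $|x-\alpha t|\le\sqrt t$ for $t\in[t',t''+q]$, where $t'\ge\max(\tau_0,q^2)$. Let $Z$ be the set of real ages in this interval at which $\Phi$ vanishes on the line. Then*

$$\sum_{z\in Z}\frac1z\ \ge\ \frac14\sum_t\frac{\mathbf 1\{\sigma_{t+q}\ne\sigma_t\}}t-\frac1q,$$

*where $t$ runs over the ages in $[t',t'']$ of the integer points of the line.*

PROOF: by the local limit theorem there are positive constants $c_1,c_2$, depending only on $\alpha$, with the following properties. We have $\mathbf P(X_t=x)\le c_2/\sqrt t$ for all $t\geq1$. We have $\mathbf P(X_t=x)\ge c_1/\sqrt t$ when $t$ is large and $|x-\alpha t|\le\sqrt t$.

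Let $\mathcal B$ be the set of bad points on the segment. Put $S=q\sum_{\mathcal B}1/t$ and $Y=q\sum_{\mathcal B}t^{-1/2}\mathbf 1\{X_t=x\}$. Then $\mathbf EY\ge c_1S$.

Condition on a first visit to $\mathcal B$ at age $t_1$, and separate the later ages at $2t_1$. The conditional expectation of $Y$ is at most

$$\frac q{\sqrt{t_1}}+c_2q\sum_{1\le m\le t_1/q}\frac1{\sqrt{t_1mq}}+\sqrt2c_2S\le1+2c_2+\sqrt2c_2S.$$

If $S\ge1$, the walk therefore visits $\mathcal B$ with probability at least $c_1/(1+4c_2)$. By (11) this is impossible for large $\tau_0$. So $\sum_{\mathcal B}1/t<1/q$.

If $\sigma_{t+q}\ne\sigma_t$, then $[t,t+q]\subseteq[t,2t]$ contains the age of a bad point or, by the intermediate value theorem, an element of $Z$. Each age belongs to at most two of these intervals. Hence the sum over $t$ in the statement is at most $4(\sum_Z1/z+1/q)$. ♡

**PROOF of theorem 3, part 1:** suppose that $\sigma$ violates (2) and is not excluded. The series (2) diverges along some residue class modulo $q$. By (10) there is a lattice line of slope $\alpha$, with integer ages in this class, on which $\Phi$ is not identically zero.

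On this line $\Phi$ is a bounded holomorphic function of $t$ in a right half-plane. By the Blaschke condition, its large real zeros have summable reciprocals. This contradicts lemma 7 as $t''\to\infty$. ♡

**PROOF of theorem 3, part 2:**

*Step 1: the convergents that matter.* The denominators of the convergents grow at least geometrically, so $\sum_kq_k^{-1/2}<\infty$. The series (1) therefore still diverges when restricted to the terms with $\log q_{k+1}\ge\sqrt{q_k}$.

Keep only those convergents. Renumber them as $\beta_n$, with denominator $q_n$, and let $q_n^+$ be the denominator that followed $q_n$ in the original list. Then

$$|\beta_n-\alpha|\le1/q_n^+,\qquad q_{n+1}\ge q_n^+\ge e^{\sqrt{q_n}}. \tag{12}$$

Put $B_n=(q_n^+)^{1/6}$ and $g_n=(\log q_n^+)/(100q_n)$. Then $\sum_ng_n=\infty$.

*Step 2: a set of sequences of full measure.* Fix a residue class modulo $q_n$. Under coin tossing, the indicators $\mathbf 1\{\sigma_{t+q_n}\ne\sigma_t\}$ along this class are independent fair coins. Give each the weight $1/t$, and sum over $t\in[q_n^2,B_n]$ in the class. The sum has mean $(1+o(1))(\log q_n^+)/(12q_n)$ and variance at most $q_n^{-3}$. By Chebyshev's inequality and (12), it is below $5g_n$ with probability $O(q_n^{-2})$.

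By the Borel–Cantelli lemma, for almost every $\sigma$ the sum is at least $5g_n$ for all large $n$ and all $q_n$ classes. Take such a $\sigma$, suppose that it is not excluded, and define $\Phi$ as above. Lemma 7 gives the following for all large $n$.

(∗) On every lattice line of slope $\beta_n$ that satisfies $|x-\alpha t|\le q_n$ for $0\le t\le q_n^+$, the zeros of $\Phi$ with real age in $[q_n^2,2B_n]$ have reciprocals summing to at least $\frac54g_n-1/q_n\ge g_n$.

*Step 3: the induction.* Let $\kappa=8/\min(\alpha,1-\alpha)$. By (10) and analyticity, there is a real point $(t_1,x_1)$ with $t_1>4\kappa$, $|x_1-\alpha t_1|<2$ and $\Phi(t_1,x_1)\ne0$.

Discard finitely many convergents and renumber again. By (12), we can do this so that (∗), and every inequality below that compares $n$, $q_n$ and $q_n^+$ with fixed constants, holds for all $n\ge1$.

We construct real points $(t_n,x_n)$, with finite rates $d_n=-t_n^{-1}\log|\Phi(t_n,x_n)|\ge0$, such that

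$$|x_n-\alpha t_n|\le2n,\qquad\kappa n2^{n+1}\le t_n\le q_n^{1/3}, \tag{13}$$

$$1+d_{n+1}\le(1+2^{-n})^2(1+d_n)-g_n. \tag{14}$$

Suppose that the first $n$ points have been found. By (14), $d_n\le\bar d:=e^2(1+d_1)$.

First we move to a lattice line. Both $x_n$ and $t_n-x_n$ exceed 4. So lemma 6 applies to $\zeta\mapsto\Phi(t_n,x_n+\zeta)$, with $H=d_nt_n\le\bar d\,q_n^{1/3}$. The interval it provides has length at least $1/q_n$, which is the vertical spacing of the lattice lines of slope $\beta_n$. Hence one of these lines, $x=\beta_nt+c$, passes through a point $(t_n,x')$ with

$$|x'-x_n|\le1,\qquad|\Phi(t_n,x')|\ge e^{-d_nt_n-1}.$$

By (12), this line satisfies $|x-\alpha t|\le2n+2\le q_n$ for $0\le t\le q_n^+$. In particular $|c|\le4n$.

Next we follow the line. Since $\min(\beta_n,1-\beta_n)\ge4/\kappa$, the function

$$f(\zeta)=\Phi\big(\zeta+\kappa n,\ \beta_n(\zeta+\kappa n)+c\big)$$

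is holomorphic and bounded by 1 on $\operatorname{Re}\zeta>0$. At $P=t_n-\kappa n$, (13) gives

$$D_f(P)\le\frac{d_nt_n+1}{t_n-\kappa n}\le(1+2^{-n})\Big(d_n+\frac1{t_n}\Big).$$

By (∗), $f$ has zeros in $(P,2B_n]$ whose reciprocals sum to at least $g_n$. Apply lemma 5 with $B=2B_n$ and $\Lambda=\frac17\log q_n^+\ge2^{n+1}$. It gives $Q\in[4B_n,\,4B_n(q_n^+)^{1/7}]$ with

$$D_f(Q)\le(1+2^{-n})^2\Big(d_n+\frac1{t_n}\Big)-g_n.$$

Put $t_{n+1}=Q+\kappa n$ and $x_{n+1}=\beta_nt_{n+1}+c$. Since $\frac16+\frac17<\frac13$,

$$\kappa(n+1)2^{n+2}\le t_{n+1}\le(q_n^+)^{1/3}\le q_{n+1}^{1/3},$$

so (13) holds for $n+1$. Finally $d_{n+1}\le D_f(Q)$ and $t_n\ge2^{n+5}$, which gives (14).

*Step 4: the contradiction.* Divide (14) by $\prod_{m\le n}(1+2^{-m})^2$, which is at most $e^2$, and sum. This gives

$$0<\frac{1+d_{n+1}}{\prod_{m\le n}(1+2^{-m})^2}\le1+d_1-e^{-2}\sum_{m\le n}g_m.$$

The right side tends to $-\infty$, which is impossible. Hence $\sigma$ is excluded. ♡
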